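# A Capacity Threshold for Sparse Gaussian Process Solvers of Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Gaussian process (SGP) method of Meng and Yang imposes a partial differential equation (PDE) on slack variables. It therefore minimizes the distance from the derivatives of a trial function to the set defined by the equation, rather than the residual. We ask when a small distance forces a small error, and we answer this question for a viscous Hamilton–Jacobi equation in every dimension $d\ge2$. The deciding quantity is the electrostatic capacity of the smallest ball that the method resolves. If the squared misfit due to noise and approximation is below a small multiple of this capacity, the $H^1$ error is bounded by a constant times the misfit. If it is above a large multiple, every global minimizer is far from the solution.

Two consequences follow. With exact data and a small nugget, the method converges for solutions of Hölder regularity above $1+d/2$ and can diverge to $-\infty$ below it. With any fixed level of noise, it diverges under refinement, even when the solution is zero.

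## 1. Introduction

This work asks whether the slack variables in the SGP method of Meng and Yang [13] are harmless. The Gaussian process (GP) method of [6] solves a nonlinear PDE by finding the function of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the equation at $N$ samples. To lower the cost, [13] restricts the search to a subspace generated by $M$ inducing points. There the $N$ equations generally have no solution. They are instead imposed on slack variables, and the derivatives of the trial function only have to be near these variables.

For a linear equation, this is weighted least squares for the residual. For a nonlinear equation, it minimizes the distance to a curved hypersurface, which can be far smaller than the residual. This leads to the following problem.

**Problem 1.** *How small must the SGP objective be to force a function to be near the solution? For which data, which $M$, and which nugget $\gamma$ do its global minimizers converge?*

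We solve Problem 1, up to constant factors, for $u-\Delta u+|\nabla u|^2=f$ on the torus with Matérn kernels. The same quadratic Hamiltonian appears in the mean field game and in the parabolic example of [13].

The error bound in [13, Theorem 3.7] contains the unknown slack vector, so it does not decide convergence. For exact collocation with a solution in the RKHS, convergence is proved in [2, 6] and rates in [4]. Convergence of residual minimization is proved in [3] for solutions outside the RKHS, and in [14] for Hamilton–Jacobi–Bellman equations. These results control the residual, which the SGP objective does not. On the negative side, [15] constructs functions with small $L^p$ residual and large error for such equations when $p\le d/4$, and [9] studies further failures of residual minimization. Our negative result concerns all global minimizers of the discrete, regularized problem. It starts at $d=2$ and has a matching positive result.

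Several ingredients are known. Distance functionals can change a constitutive law in the limit [8], and orthogonal regression is inconsistent for quadratic models [12]. Equations with a quadratic gradient term have singular solutions attached to sets of zero capacity [1], and our spurious functions are regularized versions of these. We also use exponential test functions as in [5], oversampling as in [7], and the approximation scheme of [10].

Our contributions are the following.

1. We prove an error estimate for every function whose objective lies below a capacity (Theorem 3.3), and show that this level cannot be raised (Proposition 3.4). The solution need not lie in the RKHS, the nugget may be arbitrarily small, and $N$ may be a constant multiple of $M$.
2. We prove that above this level every global minimizer is wrong (Theorem 3.6).
3. We derive the critical regularity $1+d/2$ and the breakdown under noise (Corollaries 4.1 and 4.2). Divergence under noise also holds for the periodic kernel and random inducing points of [13] (Corollary 4.3).
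4. We show that for $d\le4$ the threshold disappears when the gradient has no slack (Corollary 4.4).

Section 2 recalls the method and explains the mechanism. Section 3 states the main results, Section 4 applies them, and Section 5 concludes. The longer proofs are in Appendices A and B.

**Notations.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Integrals and the norms $\|\cdot\|_p$ are taken over $\mathbb T^d$, and $|x|$ is the distance from $x$ to $0$. We write $t_\pm=\max\{\pm t,0\}$ and $\langle a\rangle_N=\frac1N\sum_{j=1}^Na_j$. A function inside $\langle\cdot\rangle_N$ is evaluated at the samples. Up to constants, the capacity of a small ball of radius $t$ is
$$\operatorname{cap}(t)=t^{d-2}\quad(d\ge3),\qquad \operatorname{cap}(t)=1/\log(1/t)\quad(d=2).$$
The positive constants $c,C$ may vary. They depend only on $d$, on the parameters $s,\alpha,\kappa$ below, and on a bound for $\|f\|_{C^\alpha}$. Standard elliptic estimates are from [11].

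## 2. A Recapitulation of the Slack Formulation

### 2.1. The SGP Method for a Hamilton–Jacobi Equation

Fix an integer $s\ge d/2+3$ and a noninteger $\alpha\in(0,s-2)$. Given $f\in C^\alpha(\mathbb T^d)$, consider
$$\mathcal P(u):=u-\Delta u+|\nabla u|^2=f.\tag{2.1}$$
The substitution $w=e^{-u}$ gives $\Delta w=w(f+\log w)$, which has constant sub- and supersolutions. Hence (2.1) has a solution $u^*$ with $\|u^*\|_{C^{2+\alpha}}\le C$. It is unique by the comparison principle: if $\mathcal P(u_1)\le\mathcal P(u_2)+t$ for a constant $t$, then $u_1\le u_2+t$.

Let $K$ be the periodic Matérn kernel, that is, the Green function of $\Lambda=(1-\Delta)^s$. Its RKHS is $\mathcal U=H^s$. Write $Ju=(u,\nabla u,\Delta u)$, so that $\mathcal P(u)=P(Ju)$ with $P(z)=z^{(1)}+|z^{(2)}|^2-z^{(3)}$. Given inducing points $\hat x_1,\dots,\hat x_M$, the space $\mathcal U_Q$ of [13] is spanned by the components of the functions $JK(\cdot-\hat x_i)$. It carries the norm of $\mathcal U$.

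At the samples $x_1,\dots,x_N$, we are given $y_j=f(x_j)+\sigma\xi_j$. Here $0\le\sigma\le1$, and the $\xi_j$ are independent standard Gaussians. Exact data correspond to $\sigma=0$. For $\gamma>0$, the SGP method solves
$$\min_{u\in\mathcal U_Q,\ z_1,\dots,z_N}\ \sum_{j=1}^N|Ju(x_j)-z_j|^2+\gamma\|u\|_{\mathcal U}^2\quad\text{s.t. }P(z_j)=y_j,\ j=1,\dots,N.\tag{2.2}$$

### 2.2. Eliminating the Slack Variables

Put $\lambda=\gamma/N$. Minimizing over the $z_j$ and dividing by $N$ leaves
$$\mathcal J(u)=\mathcal D(u)+\lambda\|u\|^2_{\mathcal U},\qquad \mathcal D(u)=\frac1N\sum_{j=1}^N\operatorname{dist}^2\big(Ju(x_j),\{P=y_j\}\big).$$
Equivalently, $\mathcal D(u)$ is the minimum of $\langle|b|^2+e^2/2\rangle_N$ over all $b_j\in\mathbb R^d$ and $e_j\in\mathbb R$ with
$$(1-\Delta)u(x_j)+|\nabla u(x_j)+b_j|^2=y_j+e_j.\tag{2.3}$$
The function $\mathcal J$ is continuous and coercive on $\mathcal U_Q$. We denote any global minimizer by $u^\dagger$.

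### 2.3. An Electrostatic Perspective

The results involve the quantities
$$h=M^{-1/d},\qquad \ell=\max\{h,\lambda^{1/(2s-4)}\},\qquad\rho=\max\{h,\lambda^{1/(2s-2)}\},\qquad\varepsilon=\sigma+\ell^\alpha .$$
The method fits $f$ down to the length $\ell$, and we call $\varepsilon$ the *misfit*. The rest of this subsection is a heuristic explanation of $\rho$ and is not used in the proofs.

Add to the equation for $w=e^{-u}$ a large positive charge, spread over a ball of radius $t$. This lowers $u$ everywhere. Since $\mathcal P(u)=\Delta w/w-\log w$, the residual $R$ is minus the charge density divided by the potential. Its integral has size $\operatorname{cap}(t)$, whatever the charge. In (2.3), a negative residual can be cancelled by lengthening the gradient, at a cost $|b|^2\le|R|$ instead of $R^2$. So the charge costs $\operatorname{cap}(t)$. The inducing points and the penalty stop $t$ from shrinking much below $\rho$.

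In return, the charge makes $|\nabla u|$ large on most of the torus. There, a misfit of size $\varepsilon$ costs only $\varepsilon^2/|\nabla u|^2$. The charge therefore pays off once $\varepsilon^2$ exceeds $\operatorname{cap}(\rho)$.

## 3. A Sharp Threshold for the SGP Method

### 3.1. The Space Generated by Inducing Points

Fix $\kappa\ge2$. The first assumption makes the inducing points quasi-uniform.

**Assumption 1.** *The inducing points are at least $h/\kappa$ apart, and every ball of radius $\kappa h$ contains one.*

The second makes the samples denser by a fixed factor.

**Assumption 2.** *Every cube of side $t\in[\theta h,1]$ contains between $Nt^d/\kappa$ and $\kappa Nt^d$ samples.*

Here $\theta$ is a sufficiently small fixed constant. In expressions $C\theta$, the factor $C$ does not depend on $\theta$. For suitable $\kappa$, Assumption 2 holds for grids with $N\ge CM$. By Chernoff's bound, it also holds with high probability for $N\ge CM\log M$ uniform random samples.

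Except in Subsection 4.3, both assumptions are in force, the points are fixed, and $\rho$ is below a sufficiently small constant. In particular, $h\le\ell\le\rho$ and $N\ge(2\theta h)^{-d}$.

We first record a local inverse inequality.

**Lemma 3.1.** *Let $u\in\mathcal U_Q$, and let $g$ be a linear combination of the components of $Ju$. Then*
$$|g(x)|+h|\nabla g(x)|\le Ch^{-d}\int_{B(x,h)}|g|.$$

*Proof.* Set $\tilde g(y)=g(x+hy)$ on the unit ball $B_1$. Then $(h^2-\Delta)^s\tilde g$ is a combination of derivatives, of order at most four, of Dirac masses at $1/\kappa$-separated points. Testing against a monomial times a cutoff around one such point bounds each coefficient in $B_{3/4}$ by $C\|\tilde g\|_{L^1(B_1)}$.

The same bound follows for $(h^2-\Delta)^s\tilde g$ in $H^{-t}(B_{3/4})$, where $t=4+(d+1)/2$. Interior regularity gives it for $\tilde g$ in $H^{2s-t}(B_{1/2})$, uniformly in $h\le1$. This space embeds in $C^1$ because $2s-t\ge(d+3)/2$. ∎

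The next lemma is a weighted form of the construction in [10].

**Lemma 3.2.** *There is a linear map $\Pi:C^{2s}\to\mathcal U_Q$ with the following property. Suppose that $|\Lambda u|\le\omega$, where $\omega(x)=\omega_1(\delta+|x|)^{-2s}+\omega_2$, $\delta\ge h$, and $\omega_1,\omega_2\ge0$. Then*
$$|D^k(u-\Pi u)|\le Ch^{2s-k}\omega\quad(k\le2),\qquad\|u-\Pi u\|_{\mathcal U}\le Ch^s\|\omega\|_2 .$$

*Proof.* Local polynomial reproduction [17, Chapters 3 and 4] provides continuous functions $\phi_i$ with three properties. First, $\sum_i|\phi_i|\le C$. Second, $\phi_i(t)=0$ unless $|t-\hat x_i|\le Ch$. Third, $\sum_i\phi_i(t)p(\hat x_i)=p(t)$ for polynomials $p$ of degree at most $4s$ in coordinates near $t$.

Put $\Pi u=\sum_i\big(\int\phi_i\Lambda u\big)K(\cdot-\hat x_i)$. Then $(u-\Pi u)(x)=\int\mathcal E(x,t)\Lambda u(t)\,dt$, where
$$\mathcal E(x,t)=K(x-t)-\sum_i\phi_i(t)K(x-\hat x_i).$$
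Write $K=\frac1{(s-1)!}\int_0^\infty\tau^{s-1}e^{-\tau}p_\tau\,d\tau$. The heat kernel $p_\tau$ satisfies $e^{-\tau}|D^kp_\tau(x)|\le C\tau^{-(d+k)/2}e^{-c|x|^2/\tau}$. For $\tau\le h^2$, bound each term of $\mathcal E$ separately. For $\tau\ge h^2$, use Taylor's formula with a remainder of order $4s+1$. Integration in $\tau$ gives
$$|D_x^k\mathcal E(x,t)|\le Ch^{2s-d-k}(1+|x-t|/h)^{-2s-d-1},\qquad k\le2 .$$
Since $\omega(t)\le(1+|x-t|/h)^{2s}\omega(x)$, the first claim follows. For $w=u-\Pi u$, it implies
$$\|w\|_{\mathcal U}^2=\int\Lambda u(t)\Big(w(t)-\sum_i\phi_i(t)w(\hat x_i)\Big)dt\le Ch^{2s}\|\omega\|_2^2.\qquad∎$$

For $0<L\le1$, let $u_L$ be a smooth Fourier truncation of $u^*$ at frequency $1/L$. Then
$$\|u_L-u^*\|_{C^2}\le CL^\alpha,\qquad\|u_L\|_{C^k}\le CL^{2+\alpha-k}\quad(s\le k\le2s).\tag{3.1}$$
By Lemma 3.2 and $\lambda\le\ell^{2s-4}$, the function $\bar u=\Pi u_\ell$ satisfies
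$$\|\bar u-u^*\|_{C^2}\le C\ell^\alpha,\qquad\lambda\|\bar u\|^2_{\mathcal U}\le C\ell^{2\alpha}.\tag{3.2}$$

Let $\mathcal G$ be the event $\langle(\sigma\xi)^4\rangle_N\le4\sigma^4$. It is certain if $\sigma=0$. In general, Chebyshev's inequality gives it probability at least $1-96/N$. On $\mathcal G$, we have $\mathcal J(\bar u)\le C\varepsilon^2$.

### 3.2. The Error Below the Threshold

The following theorem is proved in Appendix A.

**Theorem 3.3.** *On $\mathcal G$, every $u\in\mathcal U_Q$ with $\mathcal J(u)+\varepsilon^2\le c\operatorname{cap}(\rho)$ satisfies*
$$\|u-u^*\|_{H^1}^2\le C\big(\mathcal J(u)+\varepsilon^2\big).$$
*In particular, with a smaller $c$, the condition $\varepsilon^2\le c\operatorname{cap}(\rho)$ implies $\|u^\dagger-u^*\|_{H^1}\le C\varepsilon$.*

The first statement does not assume that $u$ is a minimizer, or that it is close to $u^*$. It therefore applies to the output of any optimizer.

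### 3.3. The Error Above the Threshold

Put $\beta=\frac{s-2-\alpha}{8s(s-2)}>0$. The next proposition shows that the level $\operatorname{cap}(\rho)$ in Theorem 3.3 cannot be raised by more than a constant factor, even for $f=0$.

**Proposition 3.4.** *There is $\hat u\in\mathcal U_Q$ with $\int\hat u\le C-\rho^{-1/s}$ such that, on $\mathcal G$,*
$$\mathcal J(\hat u)\le C\big(\operatorname{cap}(\rho)+\rho^\beta\varepsilon^2\big).$$

So far, $\varepsilon$ is only an upper bound for what the method cannot fit. The last assumption makes it the true size, through either noise or roughness. Fix a smooth function that is supported in the open unit cube and equals $1$ on the concentric cube of half the side. Let $\psi_I$ be its rescaled copy on a dyadic cube $I$.

**Assumption 3.** *Either $\sigma\ge\ell^\alpha$, or*
$$f=f_0+\sum_{k\ge1}2^{-k\alpha}\sum_{I\text{ of side }2^{-k}}\eta_I\psi_I,\tag{3.3}$$
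*where $f_0\in C^\alpha$ and the $\eta_I$ are independent uniform signs, independent of the noise.*

The series in (3.3) is bounded in $C^\alpha$, uniformly in the signs.

**Proposition 3.5.** *Under Assumption 3, with probability at least $1-C\ell^d$, every $u\in\mathcal U_Q$ satisfies*
$$\mathcal J(u)\ge\frac{c\,\varepsilon^2}{1+(\int u)_-}.$$

Both propositions are proved in Appendix B. Together they give the converse of Theorem 3.3.

**Theorem 3.6.** *Suppose that Assumption 3 holds and that $\varepsilon^2\ge C\operatorname{cap}(\rho)$. With probability at least $1-C\ell^d$, every global minimizer satisfies*
$$\int(u^*-u^\dagger)\ge c\min\Big\{\frac{\varepsilon^2}{\operatorname{cap}(\rho)},\ \rho^{-\beta}\Big\}.$$

*Proof.* Since $\mathcal J(u^\dagger)\le\mathcal J(\hat u)$, the two propositions bound $1+(\int u^\dagger)_-$ from below by a constant times the displayed minimum. By hypothesis, this minimum exceeds a large constant. We can therefore absorb both $1$ and $\|u^*\|_\infty$. ∎

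## 4. Examples

### 4.1. Exact Data

**Corollary 4.1.** *Let $\sigma=0$ and $M\to\infty$.*

1. *If $\lambda\le h^{2s-2}$ and $2+\alpha>1+d/2$, then $\|u^\dagger-u^*\|_{H^1}\le CM^{-\alpha/d}$ for large $M$.*
2. *If $\lambda\le h^{2s-2}$, $2+\alpha<1+d/2$, and $f$ is given by (3.3), then $\int u^\dagger\to-\infty$ in probability.*
3. *If $\alpha<\frac{(d-2)(s-2)}{2(s-1)}$ and $f$ is given by (3.3), the same divergence occurs for every choice of nuggets with $\lambda\to0$.*

*Proof.* In the first two cases, $\ell=\rho=h$. The ratio $h^{2\alpha}/\operatorname{cap}(h)$ tends to $0$ in the first case and to $\infty$ in the second. In the third case, $\ell\ge\rho^{(s-1)/(s-2)}$, so $\ell^{2\alpha}/\operatorname{cap}(\rho)\to\infty$. Apply Theorems 3.3 and 3.6. ∎

For example, in dimension ten the method can diverge although $u^*\in C^{5.9}$.

For $N$ proportional to $M$, the rate in part 1 is optimal over a ball of $C^\alpha$. Indeed, a sum of bumps gives an $f$ in that ball that vanishes at all samples and has $\int f\le-cN^{-\alpha/d}$. Its data equal those of the zero solution, while $\int u^*\le\int f$.

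### 4.2. A Noisy Source Term

**Corollary 4.2.** *Fix $f$ and $\sigma>0$. If $M\to\infty$ and $\lambda\to0$, then $\int u^\dagger\to-\infty$ in probability.*

*Proof.* Here $\rho\to0$, and eventually $\sigma\ge\ell^\alpha$. Apply Theorem 3.6. ∎

When $\lambda\le h^{2s-2}$ and $h^\alpha\le\sigma$, the two theorems also locate the breakdown. It occurs at $M\asymp\sigma^{-2d/(d-2)}$ for $d\ge3$, and at $\log M\asymp\sigma^{-2}$ for $d=2$. Taking more samples does not postpone it.

### 4.3. A Smooth Kernel with Random Inducing Points

Divergence under noise does not depend on the Matérn kernel or on Assumption 1. The next result covers the periodic kernel in [13, Subsection 4.2] with uniform random inducing points. Its proof closes Appendix B.

**Corollary 4.3.** *Let $K$ be any smooth translation-invariant kernel on $\mathbb T^d$ with positive Fourier coefficients. Take the first $M$ terms of a dense sequence as inducing points, and take independent uniform samples. For fixed $\gamma,\sigma>0$, almost surely,*
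$$\lim_{M\to\infty}\limsup_{N\to\infty}\int u^\dagger=-\infty .$$

### 4.4. Removing the Slack in the Gradient

Requiring $b_j=0$ in (2.3) turns the method into least squares for the residual, with the same space, samples, and penalty. The next result is proved at the end of Appendix A.

**Corollary 4.4.** *Let $d\le4$ and $\varepsilon\le c$. On $\mathcal G$, every minimizer $u$ of the modified problem satisfies $\|u-u^*\|_{H^1}\le C\varepsilon$.*

In these dimensions, the failures above are thus caused by the slack variables.

## 5. Conclusion and Future Work

For equation (2.1), the slack variables of the SGP method are harmless exactly when the squared misfit is at most of the order of $\operatorname{cap}(\rho)$. This is consistent with the good results in [13], which use exact smooth data in two variables. The danger arises with noise, or with limited smoothness in high dimension.

Our results are analytical, and we report no computations. The negative ones concern global minimizers, so a Gauss–Newton iteration may still stop at a useful local minimizer. Whether it does remains open. So do the corresponding thresholds for boundary value problems, Burgers' equation, and coupled mean field games.

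## Appendix A. Proofs for the Error Below the Threshold

Capacity enters through the following inequality, valid for every ball $B$ of small radius $t$:
$$\frac1{|B|}\int_B|\chi|\le C\operatorname{cap}(t)^{-1/2}\|\chi\|_{H^1}.\tag{A.1}$$
For $d\ge3$, it follows from the Hölder and Sobolev inequalities. For $d=2$, use $\|\chi\|_q\le C\sqrt q\,\|\chi\|_{H^1}$ with $q=\log(1/t)$.

*Proof of Theorem 3.3.* Put $E^2=\mathcal J(u)+\varepsilon^2$, $v=u-\bar u$, $g=(1-\Delta)v$, and $a=2\nabla\bar u$. Then $\|a\|_{C^1}\le C$. Take optimal $b_j,e_j$ in (2.3), and set $e_j'=e_j+y_j-\mathcal P(\bar u)(x_j)-a(x_j)\cdot b_j$. Then
$$g+a\cdot\nabla v+|\nabla v+b_j|^2=e'_j\quad\text{at }x_j.\tag{A.2}$$
By (3.2),
$$\langle|b|^2+e'^2\rangle_N+\lambda\|v\|_{\mathcal U}^2\le CE^2\le C\rho^{d-2}.\tag{A.3}$$

**Step 1.** We show that $G:=\|\nabla v\|_\infty\le C/\rho$. We may assume $G\ge1/\rho$.

We first claim that $\|D^2v\|_\infty\le CG/\rho$. If $\rho=h$, this is Lemma 3.1. Otherwise $\lambda=\rho^{2s-2}$, and a smooth splitting at frequency $1/\rho$ gives, with (A.3),
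$$\|D^2v\|_\infty\le CG/\rho+C\rho^{s-2-d/2}\|v\|_{\mathcal U}\le CG/\rho+C\rho^{-2}.$$

Hence $|\nabla v|\ge3G/4$ on a ball of radius $c\rho$. Likewise, $|\nabla v|\le G/4$ on such a ball around a critical point of $v$. By Assumption 2 and (A.3), each ball contains a sample with $|b_j|+|e_j'|\le CE\rho^{-d/2}\le C/\rho$. Subtract (A.2) at these two samples. Since the oscillation of $g$ is at most $CG/\rho$, we get $G^2/2\le CG/\rho$, as required.

**Step 2.** We extend (A.2) to the whole torus. Partition $\mathbb T^d$ into equal cubes of side between $\theta h$ and $2\theta h$. In each cube, select the sample with the least $|b_j|^2+e_j'^2$. Let $b$ and $e$ be the piecewise constant functions with the selected values $b_j$ and $e_j'$. Assumption 2 gives $\|b\|_2+\|e\|_2\le CE$.

Let $\mathcal A\varphi(x)$ be the mean of $|\varphi|$ over $B(x,2h)$, and put
$$F=g+a\cdot\nabla v,\qquad\Psi=\mathcal A(|\nabla v|+|\nabla v|^2),\qquad\Phi=\Psi+|b|^2+|e|.$$
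Lemma 3.1 and Jensen's inequality give $|\nabla v|+|\nabla v|^2\le C\Psi$. By the same lemma, $g$ and $\nabla v$ change by at most $C\theta\mathcal Ag(x)$ and $C\theta\mathcal A(\nabla v)(x)$ between $x$ and the selected sample in its cube. Thus (A.2) yields
$$|F|\le3|\nabla v|^2+3|b|^2+|e|+C\theta(\Psi+\mathcal Ag).$$
In particular, $|g|\le C\Phi+C\theta\mathcal Ag$. Since $g$ is bounded and $\theta$ is small, we can iterate this inequality and obtain
$$|F|\le3|\nabla v|^2+3|b|^2+|e|+\sum_{n\ge0}(C\theta)^{\max\{n,1\}}\mathcal A^n\Phi.\tag{A.4}$$

**Step 3.** We derive an energy estimate. Let $m$ be the positive solution of $\Delta m+\operatorname{div}(am)=0$ with $\int m=1$. Harnack's inequality gives $c\le m\le C$. Integration by parts gives
$$\int mF\sinh4v=\int m\big(4|\nabla v|^2\cosh4v+v\sinh4v\big).$$
Put $\chi=\sinh2v$, $W=\cosh2v$, and $X=\|\chi\|_{H^1}$. We have
$$|\sinh4v|=2|\chi|W\le\cosh4v,\qquad\chi^2\le v\sinh4v,\qquad|\nabla\chi|^2=4W^2|\nabla v|^2\le4|\nabla v|^2\cosh4v .$$
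The first term of (A.4) can therefore be absorbed, which leaves
$$X^2\le C\int|\chi|W\Big(|b|^2+|e|+\sum_{n\ge0}(C\theta)^{\max\{n,1\}}\mathcal A^n\Phi\Big).\tag{A.5}$$

By Step 1, $W$ varies by a bounded factor on balls of radius $2\rho$. Hence $\mathcal A(W\varphi)\le CW\mathcal A\varphi$. The functions $\chi_n=\mathcal A^n|\chi|$ satisfy $\|\chi_n\|_2\le X$ and $\chi_n\le C^nW$. Since averaging is symmetric,
$$\int|\chi|W\mathcal A^n\Psi\le C^{n+1}\int(|\nabla v|+|\nabla v|^2)W\chi_{n+1}\le C^{n+1}X^2,$$
$$\int|\chi|W\mathcal A^n(|b|^2+|e|)\le C^{n}\int(|b|^2+|e|)W\chi_n\le C^{n+1}\big(E^2\|W\|_\infty^2+E\|W\|_\infty X\big).$$
For small $\theta$, the series in (A.5) converges, and the terms with $\Psi$ contribute at most $X^2/2$. It follows that $X\le CE\|W\|_\infty$.

**Step 4.** Apply (A.1) on the ball of radius $\rho$ around a maximum point of $W$. Since $W\le1+|\chi|$, Step 1 gives $\|W\|_\infty\le C+CX\operatorname{cap}(\rho)^{-1/2}$. Therefore
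$$X\le CE+CE\operatorname{cap}(\rho)^{-1/2}X .$$
If $E^2\le c\operatorname{cap}(\rho)$, then $X\le CE$. Since $\|v\|_{H^1}\le X$, the first claim follows from (3.2). The second follows from $\mathcal J(u^\dagger)\le\mathcal J(\bar u)\le C\varepsilon^2$. ∎

*Proof of Corollary 4.4.* Repeat the proof with $b=0$. Comparison with $\bar u$ gives $E\le C\varepsilon$. Step 1 works with $h$ in place of $\rho$, because $|e_j'|\le CEh^{-d/2}\le Ch^{-2}$ at the two chosen samples. In Step 3, the embedding $H^1\subset L^4$ gives
$$\int|e|W\chi_n\le\|e\|_2\|W\|_4\|\chi\|_4\le CE(1+X)X.$$
Thus $X\le CE(1+X)$, and $X\le C\varepsilon$ for small $\varepsilon$. ∎

## Appendix B. Proofs for the Error Above the Threshold

We first construct the charge described in Subsection 2.3. For small $\delta$ and large $T$, define
$$\Gamma(x)=\delta^{2s-2}\Big(\delta^2+\sum_{i=1}^d\sin^2\pi x_i\Big)^{-s},\qquad r(x)=\min\{\delta+|x|,\ T^{-1/2}\},$$
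where $x_i$ denotes the $i$th coordinate of $x$. Then $\Gamma\asymp\delta^{2s-2}(\delta+|x|)^{-2s}$, $\int\Gamma\asymp\delta^{d-2}$, and $|D^k\Gamma|\le Cr^{-2-k}$ for $k\le2s$.

**Lemma B.1.** *Let $0<L\le1$, $a=2\nabla u_L$, and $C\le T\le\delta^{-1/2}$. There are $\mu>0$ and a smooth function $v$ with*
$$v-\Delta v+a\cdot\nabla v+|\nabla v|^2=-\mu\Gamma,\qquad\int v=-T.\tag{B.1}$$
*They satisfy the following bounds, with constants independent of $L$, $T$, and $\delta$:*

1. $c\operatorname{cap}(\delta)\le\mu\delta^{d-2}\le C\operatorname{cap}(\delta)$;
2. $|D^jv|\le C(r^{-k}+\|u_L\|_{C^k})$ *for $2\le k\le2s$ and $0\le j\le k$;*
3. *the set $\{|\nabla v|\le3T^{1/4}\}$ has measure at most $CT^{-1/4}$.*

*Proof.* The equation says that $\mathcal P(u_L+v)=\mathcal P(u_L)-\mu\Gamma$. It therefore has a unique smooth solution for each $\mu\ge0$. By comparison, this solution depends continuously on $\mu$, vanishes at $\mu=0$, and is at most $-\mu\min\Gamma$. Hence some $\mu>0$ gives $\int v=-T$.

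**Step 1.** We bound $v$ and $\nabla v$. Put $S=\max r^2|v|$. Testing (B.1) with the square of a cutoff $\zeta$ and using Young's inequality gives
$$\mu\int\Gamma\zeta^2\le2\int|\nabla\zeta|^2+\int(C+|v|)\zeta^2.\tag{B.2}$$
Take a standard cutoff between the radii $\delta$ and $2\delta$. Since $r\ge\delta$, we get $\mu\le C(1+S)$.

The positive function $w=e^{-v}$ solves
$$\Delta w-a\cdot\nabla w+(v+\mu\Gamma)w=0.\tag{B.3}$$
On $B(x,r(x)/2)$, the last coefficient has size at most $C(1+S)r(x)^{-2}$. Apply Harnack's inequality and the interior gradient estimate on the ball of radius $r(x)/(2\sqrt{1+S})$. This gives $|\nabla v|\le C\sqrt{1+S}/r$. Consequently,
$$|v(x)+T|\le C\int\frac{|\nabla v(y)|}{|x-y|^{d-1}}\,dy\le C\sqrt{1+S}\Big(\sqrt T+\log\frac C{\delta+|x|}\Big)\le\frac{C\sqrt{1+S}}{r(x)}.$$
Multiplying by $r(x)^2$ gives $S\le1+C\sqrt{1+S}$, so $S\le C$. We conclude that
$$\mu\le C,\qquad|\nabla v|+|v+T|\le C/r.\tag{B.4}$$

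**Step 2.** We prove part 1. For $d\ge3$, the upper bound is in (B.4). For $d=2$, use (B.2) with the logarithmic cutoff between the radii $\delta$ and $\sqrt\delta$. By (B.4), this gives $\mu\le C/\log(1/\delta)+C\sqrt\delta$.

For the lower bound, note that $-v$ and $w^2$ are both decreasing functions of $v$. Chebyshev's integral inequality therefore gives $\int(-v)w^2\ge T\int w^2$. Testing (B.3) with $w$, we obtain for large $T$
$$\mu\int\Gamma w^2=\int\big(|\nabla w|^2+w\,a\cdot\nabla w-vw^2\big)\ge\tfrac12\|w\|^2_{H^1}.$$
Since $|\nabla\log w|\le C/\delta$, inequality (A.1) gives $\|w\|_\infty^2\le C\|w\|_{H^1}^2/\operatorname{cap}(\delta)$. Hence $\mu\int\Gamma\ge c\operatorname{cap}(\delta)$.

**Step 3.** We prove part 2. Fix $x$ and write $r=r(x)$. On $B_{1/2}$, put $\tilde v(y)=v(x+ry)-v(x)$ and $\tilde a(y)=ra(x+ry)$. Then $\|\tilde v\|_{C^1}+\|\tilde a\|_\infty\le C$, and
$$\Delta\tilde v=|\nabla\tilde v|^2+\tilde a\cdot\nabla\tilde v+r^2\tilde v+r^2\big(v(x)+\mu\Gamma(x+ry)\big).$$
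The last term is bounded in $C^{2s}$. As the whole right side is bounded, $\tilde v$ is bounded in $C^{3/2}$ on a smaller ball.

Now use the Schauder estimates and the product bound $\|\varphi_1\varphi_2\|_{C^t}\le C(\|\varphi_1\|_\infty\|\varphi_2\|_{C^t}+\|\varphi_1\|_{C^t}\|\varphi_2\|_\infty)$. On successively smaller balls, they give
$$\|\tilde v\|_{C^{k+1/2}}\le C\big(1+\|\tilde v\|_{C^{k-1/2}}+\|\tilde a\|_{C^{k-1}}\big),\qquad 2\le k\le2s.$$
By induction, and by interpolation for $\tilde a$,
$$\|\tilde v\|_{C^{k+1/2}(B_{1/4})}\le C\big(1+r^k\|u_L\|_{C^k}\big).\tag{B.5}$$
Together with (B.4), this proves part 2.

**Step 4.** We prove part 3. The ball $|x|<T^{-1/2}$ has measure at most $C/T$ and can be ignored. Partition the torus into cubes whose side is a small constant times $T^{-1/2}$. Suppose that a cube contains a point $x$ with $|x|\ge T^{-1/2}$ and $|\nabla v(x)|\le3T^{1/4}$.

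There, $\mu\Gamma\le C\delta^{2s-2}T^s\le C$. So (B.1) and (B.4) give $\Delta v(x)\le-T+C\sqrt T\le-T/2$. By (B.5) with $k=2$, there is an index $i$ such that $\partial_i^2v\le-T/(4d)$ on the whole cube. Each segment of the cube in direction $i$ therefore meets $\{|\nabla v|\le3T^{1/4}\}$ in length at most $CT^{-3/4}$. This set thus fills at most a fraction $CT^{-1/4}$ of the cube. ∎

*Proof of Proposition 3.4.* Choose
$$T=\rho^{-1/s},\qquad L=\ell\,T^{1/(16(s-2))},\qquad\delta=\begin{cases}C_0\rho,&d\ge3,\\ \sqrt\rho,&d=2.\end{cases}$$
For small $\rho$, both $\delta$ and $L$ lie in $[h,\sqrt\rho]$, and $T\le\delta^{-1/2}$. Moreover,
$$\lambda\le L^{2s-4}T^{-1/8},\qquad(\sigma^2+L^{2\alpha})T^{-1/8}\le\rho^\beta\varepsilon^2.\tag{B.6}$$
Take $v$ and $\mu$ from Lemma B.1. By part 1, we can choose $C_0$ large and then $\rho$ small so that
$$(\rho/\delta)^{2s-2}\le c_0\mu,\tag{B.7}$$
where $c_0\le1$ is any prescribed constant. Part 1 also gives $\mu\delta^{d-2}\le C\operatorname{cap}(\rho)$.

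**Step 1.** We pass to $\mathcal U_Q$. Put $U=u_L+v$ and $\hat u=\Pi U$. Note that $T^s=1/\rho$ is smaller than both $L^{2+\alpha-2s}$ and $\delta^{d-2s}$. Hence part 2 of Lemma B.1 and (3.1) give
$$|\Lambda U|\le\omega:=C(\delta+|x|)^{-2s}+CL^{2+\alpha-2s},\qquad\|U\|_{\mathcal U}^2\le C\delta^{d-2s}+CL^{4+2\alpha-2s}.$$
By Lemma 3.2, $|\hat u-U|\le C$, which gives the bound on $\int\hat u$. For small $c_0$, the same lemma and (B.7) give
$$|(1-\Delta)(\hat u-U)|\le C(h/\delta)^{2s-2}\Gamma+CL^\alpha\le\mu\Gamma+CL^\alpha.\tag{B.8}$$

The functions $\Gamma$ and $\omega^2$ vary by bounded factors on cubes of side $2h$. By Assumption 2, their sample means are at most $C$ times their integrals. Lemma 3.2, (B.6), and (B.7) now give
$$\lambda\|\hat u\|_{\mathcal U}^2+\langle|\nabla(\hat u-U)|^2\rangle_N+\langle\mu\Gamma\rangle_N\le C\mu\delta^{d-2}+CL^{2\alpha}T^{-1/8}.\tag{B.9}$$

**Step 2.** We choose the slack variables. Put $p_j=\nabla U(x_j)$. Since $\mathcal P(U)=\mathcal P(u_L)-\mu\Gamma$, estimates (3.1) and (B.8) allow us to write
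$$y_j-(1-\Delta)\hat u(x_j)=|p_j|^2+\nu_j+n_j,\qquad0\le\nu_j\le2\mu\Gamma(x_j),\qquad|n_j|\le\sigma|\xi_j|+CL^\alpha .$$
On $\mathcal G$, we have $\langle n^4\rangle_N^{1/2}\le C(\sigma^2+L^{2\alpha})$.

Call $j$ *good* if $|p_j|\ge T^{1/4}$ and $|n_j|\le T^{1/2}$. We claim that all but a fraction $CT^{-1/4}$ of the indices are good. Those with $|n_j|>T^{1/2}$ or $|x_j|<2T^{-1/2}$ form a fraction at most $C/T$. Near any other sample, $|D^2v|\le CT$. Since $hT\le1$, the inequality $|p_j|<T^{1/4}$ then forces $|\nabla v|\le3T^{1/4}$ on every cube of side at most $2h$ containing $x_j$. The claim follows from part 3 of Lemma B.1 and Assumption 2.

Choose $q_j$ in the direction of $p_j$, or in any direction if $p_j=0$, as follows.

- If $j$ is good, take $|q_j|^2=|p_j|^2+\nu_j+n_j$ and $e_j=0$. Then $|q_j-p_j|\le\sqrt{\nu_j}+T^{-1/4}|n_j|$.
- Otherwise, take $|q_j|^2=|p_j|^2+\nu_j$ and $e_j=-n_j$. Then $|q_j-p_j|\le\sqrt{\nu_j}$.

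With $b_j=q_j-\nabla\hat u(x_j)$, equation (2.3) holds for $\hat u$. Applying the Cauchy–Schwarz inequality on the indices that are not good, we get
$$\mathcal D(\hat u)\le C\langle|\nabla(\hat u-U)|^2\rangle_N+C\langle\mu\Gamma\rangle_N+CT^{-1/8}\langle n^4\rangle_N^{1/2}.\tag{B.10}$$
The proposition follows from (B.6), (B.9), and (B.10). ∎

The next lemma shows that a space of small dimension cannot fit random signs.

**Lemma B.2.** *Let $V\subset C^2$ have dimension $D$, and fix $n\ge CD$ of the samples. Suppose that $y_j=y_j^0+\tau\eta_j$ at these samples, where $\tau>0$ and the $y_j^0$ are fixed. Let the $\eta_j$ be independent uniform signs or independent standard Gaussians. With probability at least $1-e^{-n/400}$, every $u\in V$ satisfies $|\mathcal P(u)(x_j)-y_j|\ge\tau/2$ for at least $n/4$ of these samples.*

*Proof.* Warren's theorem [16] states that $n\ge D$ polynomials of degree at most two in $D$ variables have at most $(8en/D)^D$ strict sign patterns. Adding a small constant to each polynomial shows that the same bound counts the sets $Z=\{j:\mathcal P(u)(x_j)\ge y_j^0\}$, for $u\in V$. This bound is at most $e^{n/400}$ when $n\ge CD$.

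Fix $Z$. Count the indices $j\in Z$ with $\eta_j\le-1/2$ and the indices $j\notin Z$ with $\eta_j\ge1/2$. Each counted index has the required property. The count is binomial with success probability at least $0.3$. By Hoeffding's inequality, it is below $n/4$ with probability at most $e^{-n/200}$. A union bound over $Z$ finishes the proof. ∎

*Proof of Proposition 3.5.* We work on $\mathcal G$. Since $\varepsilon\le2$, we may assume $\mathcal J(u)\le1$.

**Step 1.** We reduce to a space $V$ of dimension at most $C\ell^{-d}$. If $\ell=h$, take $V=\mathcal U_Q$ and $u'=u$. Otherwise, let $V$ consist of the trigonometric polynomials with frequencies of size at most $1/\ell$, and let $u'$ be the Fourier projection of $u$ onto $V$. In this case, Assumption 2 and the Sobolev embedding on cubes of side comparable to $\ell$ give
$$\langle|J(u-u')|^2\rangle_N\le C\|u-u'\|_{H^2}^2+C\ell^{2s-4}\|u-u'\|^2_{H^s}\le C\lambda\|u\|_{\mathcal U}^2 .$$
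Distance functions are 1-Lipschitz. So in both cases, $\mathcal D(u')\le C\mathcal J(u)$ and $\int u'=\int u$.

The function $g=(1-\Delta)u'$ satisfies
$$|g(x)|+\ell|\nabla g(x)|\le C\ell^{-d}\int(1+|x-y|/\ell)^{-d-1}|g(y)|\,dy.\tag{B.11}$$
In the first case, this follows from Lemma 3.1. In the second, it follows by reproducing $g$ with a smooth Fourier cutoff.

**Step 2.** Put $R_j=\mathcal P(u')(x_j)-y_j$. We show that $\langle|R|\rangle_N\ge c\varepsilon$ for all $u'\in V$, with the stated probability. If $\sigma\ge\ell^\alpha$, apply Lemma B.2 to all the samples. This is allowed because $N\ge(2\theta\ell)^{-d}$ and $\theta$ is small.

Otherwise, $f$ is given by (3.3). Choose $k$ with $2\theta\ell\le2^{-k}<4\theta\ell$, and put $n=2^{kd}$. By Assumption 2, we can form at least $cN/n$ disjoint sets of samples, each with one sample in the central half of every dyadic cube of side $2^{-k}$.

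Condition on the noise and on the signs of all other levels. Lemma B.2 then applies to each set, with $\tau=2^{-k\alpha}$. By Markov's inequality, its conclusion holds for at least half of the sets with probability at least $1-2e^{-n/400}$. On this event, $\langle|R|\rangle_N\ge c\ell^\alpha\ge c\varepsilon/2$.

**Step 3.** We bound the residual from above. Take optimal $b_j,e_j$ in (2.3) for $u'$, and put $q_j=\nabla u'(x_j)+b_j$. Since $g(x_j)\le y_j+e_j$, we have $\langle g_+\rangle_N\le C$.

Partition the torus into cubes of side between $\theta\ell$ and $2\theta\ell$. In each cube, compare $g$ with its value at the sample where $g_+$ is least. Assumption 2 and (B.11) give
$$\|g_+\|_1\le C+\tfrac14\|g\|_1,\qquad\langle|g|\rangle_N\le C\|g\|_1.\tag{B.12}$$
Since $\|g\|_1=2\|g_+\|_1-\int u$, it follows that $\|g\|_1\le C-2\int u$. Hence
$$\langle|q|^2\rangle_N=\langle y+e-g\rangle_N\le C\Big(1+\Big(\int u\Big)_-\Big).$$
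Finally, $R_j=e_j-2q_j\cdot b_j+|b_j|^2$. Step 2 and the Cauchy–Schwarz inequality give
$$c\varepsilon^2\le\langle|R|\rangle_N^2\le C\mathcal J(u)\Big(1+\Big(\int u\Big)_-\Big).\qquad∎$$

*Proof of Corollary 4.3.* A distribution that annihilates every $K(\cdot-\hat x_i)$ has zero convolution with $K$, and is therefore zero. So the union of the increasing spaces $\mathcal U_Q$ is dense in $C^2$.

Fix a small $\delta$, and apply Lemma B.1 with $L=1$ and $T=\delta^{-1/2}$. For all large $M$, some $\hat u\in\mathcal U_Q$ lies within $\delta$ of $U=u_L+v$ in $C^2$. Choose the slack variables as in the proof of Proposition 3.4. The law of large numbers replaces Assumption 2, and $\lambda\to0$ as $N\to\infty$. Thus (B.10) gives, almost surely,
$$\limsup_{N\to\infty}\mathcal J(u^\dagger)\le C\big(\operatorname{cap}(\delta)+\delta^{1/16}\big).$$

Now fix $M$ and take $V=\mathcal U_Q$. By Lemma B.2 and the Borel–Cantelli lemma, almost surely $\langle|R|\rangle_N\ge\sigma/8$ on all of $V$ for large $N$. The uniform law of large numbers on the $L^1$ unit sphere of the finite-dimensional space $(1-\Delta)V$ gives (B.12) for large $N$, with constants independent of $M$. Step 3 above then yields
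$$\liminf_{N\to\infty}\Big(1+\Big(\int u^\dagger\Big)_-\Big)\ge\frac{c\sigma^2}{\operatorname{cap}(\delta)+\delta^{1/16}} .$$
Let $M\to\infty$, and then let $\delta\to0$ along a sequence. ∎
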